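# Locally Finite Sets of Local Upper Bounds for Nonsimplicial Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local upper bound sets are finite for simplicial ordering cones and can be infinite for other cones. We ask whether a good choice of the points that generate them restores finiteness. Globally it never does, but locally it can. We settle the local question for polyhedral cones with simplicial facets, which include the cones generated by vectors in general position. Local upper bounds accumulate above every generating point unless the extreme rays split into groups such that the facets arise by omitting one ray from each group. For cones with this structure we construct examples without such accumulation. They include bid-ask solvency cones and the cone of the known counterexamples. For three objectives, the exceptions among all closed pointed solid convex cones are exactly those with three or four facets. For cones with simplicial facets, we also characterize the hypersurface pieces of a compact nondominated set that can be approximated arbitrarily well with locally finitely many local upper bounds.

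*Keywords:* multiobjective optimization, local upper bound, polyhedral ordering cone, solvency cone

*2000 MSC:* 90C29, 90C26, 52B11

## 1. Introduction

This paper examines how far the finiteness of local upper bound sets extends beyond simplicial ordering cones, that is, beyond linear images of the nonnegative orthant.

Given a finite set $N$ of attained objective vectors, local upper bounds describe the part of an initial box in which further nondominated points may lie. For the componentwise ordering, finitely many of them give an exact description [10, 12]. Many algorithms rely on this fact, see for instance [2, 5].

Eichfelder and Ulus [6] defined local upper bounds for closed pointed solid convex cones $K\subseteq\mathbb R^m$, with the solvency cones of financial mathematics [7] as one motivation. They proved existence in general and finiteness for simplicial cones. For a cone in $\mathbb R^3$ with four facets, they gave sets $N$ of one and of two points that have no finite local upper bound set. The recent survey [4] uses the same cone as its counterexample. A related distinction between simplicial and nonsimplicial cones occurs for socles of modules over semigroup rings [9].

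These examples concern particular sets $N$. An approximation algorithm, however, can choose where to place its points, and it mainly needs the bounds near the nondominated set. The examples leave open whether this freedom helps. We obtain the following answers.

- If $K$ is not simplicial, then every local upper bound set of every nonempty $N$ is infinite (Proposition 3.2). Thus finiteness can at best hold locally.
- Suppose that $K$ is polyhedral with simplicial facets. Then local upper bounds accumulate above every point of every $N$, unless $K$ is what we call a *join cone*. For every join cone we construct a set $N$ for which this fails (Theorem 3.7). Join cones have at most $2m-2$ extreme rays.
- Under the same assumption, a hypersurface piece of a compact nondominated set can be approximated with locally finitely many local upper bounds exactly when $K$ is a join cone and the piece is locally a Minkowski sum with one summand for each group of rays (Theorem 4.2).

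Section 2 collects the definitions. Section 3 contains the obstruction, the construction, and further examples whose facets are not simplicial. Section 4 treats the approximation of nondominated sets.

## 2. Basic definitions and preliminaries

We write int, ri, cl and bd for interior, relative interior, closure and boundary. The vector of ones is $e$, and unit vectors are $e_i$. A point $u$ lies *above* $y$, and $y$ lies *below* $u$, if $u-y\in K$. A set is *stable* if none of its points lies above another one.

**Assumption 2.1.** *The cone $K\subseteq\mathbb R^m$, $m\ge3$, is closed, pointed, solid and convex. The box $B=(\underline z+K)\cap(\overline z-K)$ has nonempty interior.*

We fix $k\in\operatorname{int}K$ and let $P$ be the orthogonal projection onto $k^\perp$. We use invariance of domain and the basic properties of the Brouwer degree [3, Chapter 1].

### 2.1. Local upper bounds

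Let $N\subseteq\operatorname{int}B$ be finite and stable. Put
$$s(N)=\operatorname{int}B\setminus(N+K),\qquad c(u)=\operatorname{int}B\cap(u-\operatorname{int}K).$$
Following [6, Definition 3.5], a set $U\subseteq B$ is a *local upper bound set* given $N$ if the zones $c(u)$, $u\in U$, have union $s(N)$ and none of them contains another. Let
$$S(N)=B\setminus(N+\operatorname{int}K),$$
and let $M(N)$ be the set of maximal elements of $S(N)$ w.r.t. $K$. By compactness, every point of $S(N)$ lies below a point of $M(N)$.

**Lemma 2.2.** *The set $M(N)$ is a local upper bound set given $N$, and it lies in the closure of every other one.*

*Proof.* Choose $y^*\in\operatorname{int}B$ so close to $\underline z$ that $N\subseteq y^*+\operatorname{int}K$. For $y\in S(N)$, the open segment from $y$ to $y^*$ lies in $s(N)$. Hence $S(N)=\operatorname{cl}s(N)$. By [6, Theorem 3.16], the maximal elements of $\operatorname{cl}s(N)$ form a local upper bound set.

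Let $U$ be any local upper bound set, and let $U'$ consist of its points with nonempty zone. Each $u\in U'$ lies in $\operatorname{cl}c(u)\subseteq S(N)$, and $S(N)\subseteq\operatorname{cl}(U')-K$. So every maximal element of $S(N)$ belongs to $\operatorname{cl}U'$. □

In particular, for an open set $O$, some local upper bound set has finitely many points in $O$ if and only if $M(N)\cap O$ is finite.

### 2.2. Join cones

For polyhedral $K$, let $R$ contain one generator of each extreme ray. Faces of dimension $m-1$ and $m-2$ are called facets and ridges. A facet is *simplicial* if it contains exactly $m-1$ generators. All facets are simplicial if $m=3$, or if any $m$ generators are linearly independent.

**Definition 2.3.** A polyhedral cone with simplicial facets is a *join cone* if $R$ has a partition into groups $R_1,\dots,R_s$, each of size at least two, such that the facets are generated precisely by the sets that omit one element from each group.

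Here $\sum_j(|R_j|-1)=m-1$, so $|R|=m-1+s\le 2m-2$. The simplicial cones are the join cones with $s=1$.

**Example 2.4.** (a) Consider cash and $d=m-1$ assets that are traded against cash at bid prices $\alpha_j$ and ask prices $\beta_j>\alpha_j$. The solvency cone
$$\Big\{(y_0,\dots,y_d)\ \Big|\ y_0+\sum_{j=1}^d\min\{\alpha_jy_j,\beta_jy_j\}\ge0\Big\}$$
is a join cone with groups $R_j=\{\beta_je_0-e_j,\ e_j-\alpha_je_0\}$. Its $2^d$ facets correspond to the choices of one price per asset.

(b) The join cones in $\mathbb R^3$ are the cones with three or four facets. The cone of [6, Example 3.13] has the groups $\{(1,1,2),(-1,-1,2)\}$ and $\{(1,-1,2),(-1,1,2)\}$.

For a join cone, define $G:\mathbb R^R\to\mathbb R^m$ by $G\lambda=\sum_{r\in R}\lambda_r r$. We split $\lambda$ into blocks $\lambda^j\in\mathbb R^{R_j}$. We call $\lambda$ *mixed* if every block has a nonpositive entry and a nonnegative entry.

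**Lemma 2.5.** *Let $K$ be a join cone.*

*(a) If $\lambda$ is mixed, then $G\lambda\notin\operatorname{int}K$, and $G\lambda\in K$ implies $\lambda\ge0$.*

*(b) There is $c>0$ with $\|PG\lambda\|\ge c\|\lambda\|$ for all mixed $\lambda$.*

*Proof.* (a) Write $\lambda=\lambda^+-\lambda^-$. The support of $\lambda^+$ omits an element of each group. It therefore generates a proper face $F$ that contains no other generator. We have $G\lambda+G\lambda^-\in F$, which excludes $G\lambda\in\operatorname{int}K$. If $G\lambda\in K$, every generator in the support of $\lambda^-$ lies in $F$, so $\lambda^-=0$.

(b) Suppose that $\lambda$ is mixed and $G\lambda=tk$. Applying (a) to $\pm\lambda$ gives first $t=0$ and then $\lambda=0$. The claim follows because the mixed unit vectors form a compact set. □

## 3. Local upper bounds above a given point

### 3.1. Results for the general case

For $z\in N$, all points of $z+\operatorname{bd}K$ sufficiently close to $z$ belong to $S(N)$, because $N$ is finite, stable and contained in $\operatorname{int}B$. Moreover, $S(N)\cap(z+K)\subseteq z+\operatorname{bd}K$.

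**Lemma 3.1.** *Let $K$ be polyhedral, let $F$ be a facet, and let $z\in N$. Then $S(N)$ meets $z+\operatorname{ri}F$, and each point of this intersection lies below a point of $M(N)\cap(z+\operatorname{ri}F)$.*

*Proof.* The first claim was just observed. Let $y$ be in the intersection and let $u\in M(N)$ lie above $y$. Some facet contains $u-z$. It then contains both $y-z$ and $u-y$. Hence it equals $F$, and $u-z\in\operatorname{ri}F$. □

**Proposition 3.2.** *Let $N\subseteq \operatorname{int}B$ be finite, stable and nonempty.*

*(a) If $M(N)\cap(z+K)$ is finite for some $z\in N$, then $K$ is polyhedral.*

*(b) If some local upper bound set given $N$ is finite, then $K$ is simplicial.*

*Proof.* (a) Translate so that $z=0$. For each $u\in M(N)\cap K$, choose a hyperplane supporting $K$ at $u$. Every small $y\in\operatorname{bd}K$ lies below such a point $u$, and thus in its hyperplane. So finitely many supporting hyperplanes cover $\operatorname{bd}K$. A segment from $k$ to a point outside $K$ crosses one of them. Hence $K$ is the intersection of the corresponding halfspaces.

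(b) By Lemma 2.2 and (a), the set $M(N)$ is finite and $K$ is polyhedral. Let $F$ be a facet with inner normal $a$, and let $z\in N$ minimize $a^\top z$. On the hyperplane $z+a^\perp$, the sets $S(N)$ and $B$ agree. By Lemma 3.1, there is $u\in M(N)\cap(z+F)$.

Since $M(N)$ is finite and stable, $S(N)$ agrees with $u-K$ near $u$. The box agrees with $u-T$ near $u$, where $T$ is the tangent cone of $K$ at $w=\overline z-u$. Hence $T\cap a^\perp=F$. The cone $T$ contains $K$ and the line $\mathbb Rw$, and $a^\top w>0$. For $y\in K$ we obtain
$$y-\frac{a^\top y}{a^\top w}\,w\in T\cap a^\perp=F .$$
Thus $K=F+\mathbb R_+w$, and $F$ omits exactly one extreme ray.

This holds for every facet, and different facets omit different rays. So the facet normals are linearly independent. □

### 3.2. Results for polyhedral cones with simplicial facets

The facets containing a given face $E$ of dimension $m-3$ form a cycle. Consecutive facets share a ridge, and any other two meet only in $E$. The next result bounds the length of this cycle.

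**Proposition 3.3.** *Let $K$ be polyhedral, and let $M(N)\cap(z+K)$ be finite for some $z\in N$. If two consecutive facets in the cycle around $E$ are simplicial, then the cycle has length at most four.*

*Proof.* Translate so that $z=0$. Assume that the cycle $F_0,F_1,\dots,F_{q-1}$ has length $q\ge5$ and that $F_1,F_2$ are simplicial. Let $r$ be the generator of $F_1\cap F_2$ outside $E$.

For $i=1,2$, express the points of $F_i$ in the basis formed by its generators. By Lemma 3.1 and finiteness, we can choose $u^i\in M(N)\cap\operatorname{ri}F_i$ whose $r$-coordinate $t_i>0$ is largest. Reversing the cycle if necessary, assume $t_1\le t_2$, and put $x=t_1r$. Then
$$u^1-x\in\operatorname{ri}(F_0\cap F_1),\qquad u^2-x\in\operatorname{ri}F_2\ \cup\ \operatorname{ri}(F_2\cap F_3).\tag{1}$$
So only $F_0$ and $F_1$ contain $u^1-x$, and only $F_2$ and $F_3$ can contain $u^2-x$.

For $\varepsilon>0$, the point $y_\varepsilon=x+\varepsilon u^1\in\operatorname{ri}F_1$ has $r$-coordinate greater than $t_1$. By Lemma 3.1 it is not in $S(N)$. It does lie in $\underline z+K$. Thus one of the following two cases occurs along a sequence $\varepsilon\to0$.

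*Case 1: a fixed inner facet normal $a$ satisfies $a^\top y_\varepsilon>a^\top\overline z$.* Then
$$a^\top\overline z\le a^\top x\le a^\top u^i\le a^\top\overline z\qquad(i=1,2).$$
So the corresponding facet contains both $u^1-x$ and $u^2-x$, contrary to (1).

*Case 2: a fixed $z'\in N$ satisfies $y_\varepsilon-z'\in\operatorname{int}K$.* Then $x-z'\in K$. As $y_\varepsilon-x\in F_1$, we have $x-z'\notin F_1$. Since $u^i\in S(N)$, the vector
$$u^i-z'=(u^i-x)+(x-z')$$
lies in some facet, and this facet contains both summands. For $i=1$ it must be $F_0$. For $i=2$ it is $F_2$ or $F_3$. As $q\ge5$, neither of these is consecutive to $F_0$. Therefore $x-z'\in E\subseteq F_1$, a contradiction. □

The following lemma is the dual form of a result of Wiemeler [13]: a simple polytope whose two-dimensional faces are triangles or quadrilaterals is combinatorially a product of simplices. We include a short proof.

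**Lemma 3.4.** *Let $K$ be polyhedral with simplicial facets. If every face of dimension $m-3$ lies in at most four facets, then $K$ is a join cone.*

*Proof.* Identify faces with their sets of generators. For a facet $F$ and $r\in F$, let $r^F$ be the generator that replaces $r$ in the other facet containing $F\setminus\{r\}$. For each value $w$ of the map $r\mapsto r^F$, form the group $\{w\}\cup\{r\in F\mid r^F=w\}$. These groups are disjoint and cover $F$, and $F$ omits one element of each.

Fix $r\in F$, and put $w=r^F$ and $F'=(F\setminus\{r\})\cup\{w\}$. Then $w^{F'}=r$. For $v\in F\setminus\{r\}$, consider the cycle around $F\setminus\{r,v\}$. Three consecutive facets in it arise by adding $\{v^F,r\}$, $\{r,v\}$ and $\{v,w\}$. If $v^F=w$, the cycle has length three and $v^{F'}=r$. Otherwise it has length four and $v^{F'}=v^F$. So $F'$ determines the same groups as $F$.

Any two facets are linked by a chain of facets sharing ridges. Hence all facets determine the same groups, and these groups partition $R$. Every choice of omitted elements occurs, since it can be reached by changing one group at a time. □

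We turn to the construction. It combines stable sets for $s$ orthants.

**Proposition 3.5.** *Let $K$ be a join cone. For each $j$, let $N_j\subseteq\mathbb R^{R_j}$ be finite, nonempty and stable w.r.t. the orthant. Put*
$$N^*=G(N_1\times\dots\times N_s),\qquad \Sigma_j=\operatorname{bd}(N_j+\mathbb R^{R_j}_+),\qquad \Sigma=\Sigma_1\times\dots\times\Sigma_s .$$

*(a) The set $N^*$ is stable, and $\operatorname{bd}(N^*+K)=G\Sigma$.*

*(b) Let $N\subseteq\operatorname{int}B$ be finite and stable, and let $N+K$ agree with $N^*+K$ on an open set $O\subseteq\operatorname{int}B$. Then $M(N)\cap O$ is finite.*

*Proof.* (a) Differences of points of $\Sigma$ are mixed, and $N_j\subseteq\Sigma_j$. Lemma 2.5(a) shows that $N^*$ is stable and that $G\Sigma$ misses $N^*+\operatorname{int}K=\operatorname{int}(N^*+K)$. Clearly $G\Sigma\subseteq N^*+K$, so $G\Sigma\subseteq\operatorname{bd}(N^*+K)$.

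Each $\Sigma_j$ is a Lipschitz graph over $e^\perp$. Hence $\Sigma$ is closed and homeomorphic to $\mathbb R^{m-1}$. By Lemma 2.5(b), the map $PG$ is injective on $\Sigma$ and has a closed image. By invariance of domain the image is also open, so it equals $k^\perp$. Every line parallel to $k$ meets $\operatorname{bd}(N^*+K)$ exactly once, and equality follows.

(b) We have $S(N)\cap O=O\setminus\operatorname{int}(N^*+K)$. A point $u\in M(N)\cap O$ therefore lies in $\operatorname{bd}(N^*+K)$, say $u=G\lambda$ with $\lambda\in\Sigma$.

Suppose that $r\in R_j$ and that $\lambda_r$ differs from the $r$-coordinates of all points of $N_j$. Then $\lambda+\varepsilon e_r\in\Sigma$ for small $\varepsilon>0$. This gives $u+\varepsilon r\in S(N)$, contrary to maximality. So each coordinate of $\lambda$ has finitely many possible values. □

**Example 3.6.** Take the cone of Example 2.4(b) and the box with $\underline z=0$ and $\overline z=(0,0,6)$, as in [6, Example 3.13]. Let
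$$N=\big\{\big(\tfrac{i+j}4,\tfrac{i-j}4,3\big)\ \big|\ i,j\in\{-1,0,1\}\big\}.$$
Exactly four points of $M(N)$ lie above $(0,0,3)$, namely $(\pm\frac14,0,\frac72)$ and $(0,\pm\frac14,\frac72)$.

**Theorem 3.7.** *Let $K$ be polyhedral with simplicial facets. The following are equivalent.*

*(i) There are a finite stable set $N\subseteq\operatorname{int}B$, a point $z\in N$, and a local upper bound set given $N$ with no accumulation point in $z+K$.*

*(ii) There are such $N$ and $z$ for which $M(N)\cap(z+K)$ is finite.*

*(iii) $K$ is a join cone.*

*Proof.* Lemma 2.2 and compactness of $B$ show that (i) implies (ii). Proposition 3.3 and Lemma 3.4 show that (ii) implies (iii).

Assume (iii), and translate so that $0\in\operatorname{int}B$. Apply Proposition 3.5 to
$$N_j=\{0\}\cup\{\varepsilon(|R_j|e_r-e)\mid r\in R_j\}.$$
These sets are stable because they lie in $e^\perp$. For small $\varepsilon>0$, the set $N=N^*$ lies in $\operatorname{int}B$.

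A point $y\in S(N)\cap K$ belongs to $\operatorname{bd}(N+K)$, so $y=G\lambda$ with $\lambda\in\Sigma$. Since $0\in\Sigma$, the vector $\lambda$ is mixed, and Lemma 2.5(a) gives $\lambda\ge0$. For $r\in R_j$ we have $\lambda_r\le\varepsilon|R_j|$, since otherwise $\lambda^j$ would exceed a point of $N_j$ in every coordinate.

Thus $S(N)\cap K\subseteq\operatorname{int}B$ for small $\varepsilon$. By Proposition 3.5(b), the set $M(N)$ has no accumulation point in $\operatorname{int}B$. So (i) holds with $z=0$. □

**Corollary 3.8.** *Suppose that one of the following holds:*

*(a) $m=3$, and $K$ is not a polyhedral cone with three or four facets;*

*(b) $K$ is polyhedral with simplicial facets and has more than $2m-2$ extreme rays.*

*Then, for every finite stable $N\subseteq\operatorname{int}B$, every local upper bound set has an accumulation point above each point of $N$.*

*Proof.* Combine Lemma 2.2, Proposition 3.2(a) and Theorem 3.7. □

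Example 2.4 shows that both thresholds are sharp.

### 3.3. Cones with other facets

The assumption on the facets in Corollary 3.8(b) cannot be dropped. A *Hanner norm* is a norm built from the absolute value by repeated $\ell_1$- and $\ell_\infty$-sums, see [8]. The maximum norm is one example, and its epigraph in $\mathbb R^m$ has $2^{m-1}$ extreme rays.

**Proposition 3.9.** *Let $K=\{(\xi,t)\mid t\ge\|\xi\|\}$ for a Hanner norm. Then statement (ii) of Theorem 3.7 holds for the box with $\underline z=(0,-4)$ and $\overline z=(0,4)$.*

*Proof.* We first construct closed discrete sets $X\ni0$ and $Y$ whose distance functions satisfy
$$d(\xi,X)+d(\xi,Y)=1\quad\text{for all }\xi.\tag{2}$$
In dimension one, take the even and the odd integers. Suppose that $(X_1,Y_1)$ and $(X_2,Y_2)$ satisfy (2). For the $\ell_1$-sum, take $X=\frac12(X_1\times X_2)$ and $Y=\frac12(Y_1\times Y_2)$. For the $\ell_\infty$-sum, take
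$$X=(X_1\times X_2)\cup(Y_1\times Y_2),\qquad Y=(X_1\times Y_2)\cup(Y_1\times X_2).$$
With $f_i=d(\xi_i,X_i)$, we then have
$$2d(\xi,X)=1+|f_1-f_2|-|f_1+f_2-1|.$$
Passing from $X$ to $Y$ replaces $f_2$ by $1-f_2$, which exchanges the two absolute values. This proves (2).

Let $N=\{(x,0)\mid x\in X,\ \|x\|<4\}$, and let $u=(\xi,t)\in M(N)\cap K$. By (2), every point of $K$ with last coordinate in $(1,2]$ lies in $N+\operatorname{int}K$. Considering the segment from $0$ to $u$, we get $t\le1$.

A point of $X$ nearest to $\xi$ thus has norm at most two, and so $t\le d(\xi,X)=1-d(\xi,Y)$. Hence $u$ lies below $(y,1)$ for some $y\in Y$, and $\|y\|\le1$. Since $(y,1)\in S(N)$, we have $u=(y,1)$. There are finitely many such points. □

## 4. Application to approximations of the nondominated set

Let $\Gamma\subseteq\operatorname{int}B$ be compact and stable, for instance a compact nondominated set. We call $y^0\in\Gamma$ an *inner point* if $P\Gamma$ is a neighborhood of $Py^0$ in $k^\perp$. Near such a point, $\Gamma$ is a hypersurface.

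**Definition 4.1.** The set $\Gamma$ is *finitely resolvable at $y^0$* if there are an open neighborhood $O$ of $y^0$ and finite stable sets $N_t\subseteq\operatorname{int}B$, $t\in\mathbb N$, such that $N_t\to\Gamma$ in Hausdorff distance and each $N_t$ has a local upper bound set with finitely many points in $O$.

The next theorem shows that, for cones with simplicial facets, the construction of Proposition 3.5 reaches every hypersurface piece that can be reached at all.

**Theorem 4.2.** *Let $K$ be polyhedral with simplicial facets, and let $y^0$ be an inner point of $\Gamma$. Then $\Gamma$ is finitely resolvable at $y^0$ if and only if $K$ is a join cone and some neighborhood of $y^0$ in $\Gamma$ has the form*
$$y^0+\Gamma_1+\dots+\Gamma_s\quad\text{with }\Gamma_j\subseteq\operatorname{span}R_j.\tag{3}$$
*In that case, the sets $N_t$ can be chosen inside $\Gamma$.*

*Proof.* Translate so that $y^0=0$.

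**Sufficiency.** Let $\Gamma'$ be the set in (3), and put $Z=\operatorname{cl}(\Gamma\setminus\Gamma')$. By stability and compactness, $O=\operatorname{int}B\setminus(Z+K)$ is an open neighborhood of $0$.

Choose a finite $(1/t)$-dense set $X_t\subseteq\Gamma$ containing $0$. Decompose each point of $X_t\cap\Gamma'$ according to (3). Let $N_j\subseteq\mathbb R^{R_j}$ contain one coefficient vector for each distinct $j$-th summand that occurs. A translate of $\Gamma_j$ lies in $\Gamma$, so $N_j$ is stable.

With $N^*$ as in Proposition 3.5, put $N_t=X_t\cup N^*\subseteq\Gamma$. Then $N_t+K$ and $N^*+K$ agree on $O$. Hence $M(N_t)\cap O$ is finite.

**Necessity.** Normalize the inner facet normals by $a_i^\top k=1$. For a nonempty compact set $X$, put
$$\psi_X(y)=\max_{z\in X}\min_i a_i^\top(y-z),\qquad \sigma_X(v)=v-\psi_X(v)k\quad(v\in k^\perp).$$
Then $X+\operatorname{int}K=\{\psi_X>0\}$, and $\sigma_X$ parametrizes $\operatorname{bd}(X+K)$. The functions $\psi_{N_t}$ converge uniformly to $\psi_\Gamma$. By stability, $\sigma_\Gamma(P\gamma)=\gamma$ for $\gamma\in\Gamma$. We write $\sigma_t=\sigma_{N_t}$, and we may assume that $O\subseteq\operatorname{int}B$ is a ball centered at $0$.

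*Step 1: localization.* Let $u\in K\setminus\{0\}$. For small $\theta>0$ we can write $\theta u=\gamma+\alpha k$ with $\gamma\in\Gamma$. If $\alpha\le0$, then $\gamma\in K\setminus\{0\}$, contrary to stability. Hence $\psi_\Gamma>0$ on $K\setminus\{0\}$.

By compactness, there is $\rho>0$ such that $-\rho k\in O$ and, for all large $t$, we have $\psi_{N_t}>0$ on $(-\rho k+K)\cap\operatorname{bd}O$. Every point of $W=-\rho k+\operatorname{int}K$ outside $O$ lies above a point of this compact set. Thus $W\setminus(N_t+\operatorname{int}K)\subseteq O$. It follows that $U_t=M(N_t)\cap W$ is finite and that
$$W\setminus(N_t+\operatorname{int}K)=W\cap(U_t-K).\tag{4}$$
For large $t$, some $z\in N_t$ lies in $W$, and then $z+K\subseteq W$. By Theorem 3.7, $K$ is a join cone.

Choose an open ball $\Omega\subseteq P\Gamma$ centered at $0$ such that $\sigma_t(\Omega)\subseteq W$ for all large $t$. Fix such a $t$ in Steps 2 to 4.

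*Step 2: the surface bends only along ridges.* Take all hyperplanes parallel to facets of $K$ through points of $N_t\cup U_t$. They subdivide $\operatorname{bd}(N_t+K)$ into polyhedral cells, whose projections subdivide $\Omega$. Each $(m-1)$-dimensional cell is parallel to a facet, which we call its type.

Suppose that cells of types $F\neq F'$ share an $(m-2)$-dimensional cell $D$. Let $x\in\operatorname{ri}D$ with $Px\in\Omega$, and let $a,a'$ be the normals of $F,F'$. Near $x$, the surface is the graph of the maximum or the minimum of two affine functions.

In the first case, $N_t+K$ agrees near $x$ with the wedge
$$\{y\mid a^\top(y-x)\ge0,\ a'^\top(y-x)\ge0\}.$$
Choose $z\in N_t$ below $x$. By convexity, $z+K$ lies in this wedge, so $x-z\in F\cap F'$. Also $D\subseteq z+K$, by the choice of the subdivision. Hence $D-z\subseteq F\cap F'$.

In the second case, (4) and the symmetric argument give $u-D\subseteq F\cap F'$ for some $u\in U_t$. In both cases, $F\cap F'$ is a ridge parallel to $D$.

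*Step 3: lifting to $\mathbb R^R$.* This step adapts de Bruijn's lifting of rhombus tilings [1]. For a facet $F$ and $v\in k^\perp$, let $\Lambda_Fv$ be the unique vector supported on the generators of $F$ with $PG\Lambda_Fv=v$.

By Step 2, the maps $\Lambda_F$ of adjacent cells agree on the directions of their common wall. The resulting piecewise constant matrix field on $\Omega$ is therefore curl-free. It is the derivative of a continuous piecewise affine map $\lambda:\Omega\to\mathbb R^R$ with $\lambda(0)=0$. Comparing derivatives gives
$$\sigma_t(v)=\sigma_t(0)+G\lambda(v).\tag{5}$$

Let $Q$ subtract from each block of a vector its mean. The range $V$ of $Q$ has dimension $m-1$ and consists of mixed vectors. By Lemma 2.5(b), the map $PG:V\to k^\perp$ is an isomorphism. We claim that $\Phi=Q\lambda:\Omega\to V$ is a local homeomorphism.

Consider the homotopy
$$H_\theta=PG\big((1-\theta)\lambda+\theta Q\lambda\big),\qquad 0\le\theta\le1,$$
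from the identity to $PG\Phi$. Let $\mu\ne0$ be supported on the generators of a facet. Each block of $\mu$ has a zero entry, so $\theta$ times its mean lies between its smallest and its largest entry. Thus $(1-\theta)\mu+\theta Q\mu$ is mixed. It is also nonzero, because some block of $\mu$ is nonconstant.

By Lemma 2.5(b), every affine piece of $H_\theta$ is injective. So each $v\in\Omega$ is the only preimage of $H_\theta(v)$ in a ball around $v$ that does not depend on $\theta$. By homotopy invariance, $H_1$ has local degree one at every point. By additivity of the degree, every point near $H_1(v)$ then has exactly one preimage in that ball. This proves the claim.

*Step 4: separation of the blocks.* The local inverses of $\Phi$ are piecewise affine with derivatives among the maps $(Q\Lambda_F)^{-1}$. They have a common Lipschitz constant $L$ that is independent of $t$.

Let $\varrho$ be the radius of $\Omega$. A lift of a segment that starts at $0$ and has length less than $\varrho/L$ stays in a compact subset of $\Omega$. The standard continuation argument [11, Section 5.3] thus gives a continuous right inverse $\Psi$ of $\Phi$ on the open ball of radius $\varrho/L$, with $\Psi(0)=0$. Inside this ball, fix a product $Y=Y_1\times\dots\times Y_s$ of open balls centered at $0$, one for each block of $V$.

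The map $h=\lambda\circ\Psi$ satisfies $Qh=\mathrm{id}$. Consider a piece of type $F$, and let $r_j$ be the element of $R_j$ omitted by $F$. On this piece, the derivative of $h$ sends $\xi$ to the vector with blocks
$$\xi^j-\xi^j_{r_j}e .$$
All these derivatives are block diagonal. Since $Y$ is convex,
$$h(\xi)=\big(h_1(\xi^1),\dots,h_s(\xi^s)\big),$$
where $h_j(0)=0$ and the Lipschitz constants of the $h_j$ are bounded independently of $t$.

*Step 5: passage to the limit.* By the Arzelà–Ascoli theorem, these maps converge along a subsequence of $t$. Denote the limit again by $h$. By (5), we have $Gh(Y)\subseteq\Gamma$, and this set has the form (3).

Varying one block at a time and using the stability of $\Gamma$, we see that differences of values of $h$ are mixed. Since $Qh=\mathrm{id}$, Lemma 2.5(b) shows that $PGh$ is injective. Its image is open by invariance of domain. As $P$ is injective on $\Gamma$, the set $Gh(Y)$ is a neighborhood of $0$ in $\Gamma$. □

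**Corollary 4.3.** *Let $y^0$ be an inner point of $\Gamma$.*

*(a) Let $K$ be polyhedral with simplicial facets, and let $\Gamma$ agree with a hyperplane near $y^0$. Then $\Gamma$ is finitely resolvable at $y^0$ if and only if $K$ is a join cone.*

*(b) Let $K$ be the solvency cone of Example 2.4(a), and write $\Gamma$ near $y^0$ as $y_0=g(y_1,\dots,y_d)$. Then $\Gamma$ is finitely resolvable at $y^0$ if and only if $g$ is locally of the form $g_1(y_1)+\dots+g_d(y_d)$.*

*Proof.* (a) By stability, the hyperplane has a normal $\varphi$ that is positive on $R$. The vectors $\lambda$ with $\sum_{r\in R_j}\lambda_r\varphi^\top r=0$ for all $j$ form an $(m-1)$-dimensional space of mixed vectors. By Lemma 2.5(b), $G$ maps this space onto $\varphi^\perp$, which gives (3).

(b) Here $\operatorname{span}R_j=\operatorname{span}\{e_0,e_j\}$, and a stable subset of this plane is the graph of a function of $y_j$. So (3) is the stated condition. □

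**Example 4.4.** For the cone of Example 2.4(b), condition (3) for a graph $y_3=g(y_1,y_2)$ reads $g=g_1(y_1+y_2)+g_2(y_1-y_2)$. For smooth $g$, this is the wave equation $\partial_1^2g=\partial_2^2g$. It holds for planes and for $g=y_1^2+y_2^2$.

The nondominated set in [6, Example 3.13] is part of the graph of $g=3-(1-y_1^2-y_2^2)^{1/2}$. Here $\partial_1^2g=\partial_2^2g$ holds only where $y_1^2=y_2^2$. So this nondominated set is not finitely resolvable at any inner point, however the approximating points are chosen.

## 5. Conclusion

Once $N$ is nonempty, finite local upper bound sets require a simplicial cone. Local finiteness extends further. Among polyhedral cones with simplicial facets, it can be achieved exactly for join cones. For approximations of a hypersurface piece of a compact nondominated set, that piece must in addition split according to the groups of rays. Flat pieces always split, and for bid-ask solvency cones splitting means additive separability.

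For three objectives, the classification of the cones covers all closed pointed solid convex cones. For four or more objectives, Proposition 3.9 gives further examples with nonsimplicial facets. We do not know a classification of all such cones.
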